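\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\BU}{\mathrm{BU}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textsc{Ordered Surprises without Recursion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof that, on a finite state space, a complete updating
rule is a Conditional Probability System (CPS) if and only if it has an
Ordered Surprises (OS) representation. The usual proof builds a hierarchy of
beliefs by repeatedly removing supports. We show that nothing needs to be
built: the conditional beliefs of a CPS, listed from larger conditioning
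events to smaller ones, already are an OS representation. The proof rests on
one inequality and uses no induction, no supports, and no likelihood ranking.
The same order of events works for every CPS.

\bigskip
\noindent\textbf{JEL-Classifications:} D80, D81, D83.
\end{abstract}

\section{Introduction}

A decision maker (DM) who receives information over time may learn something
to which she had given probability zero. Bayes' rule does not say what she
should believe next. One response is to specify a belief for every nonempty
event and to tie these beliefs together by the chain rule. This gives the
Conditional Probability System (CPS) of \citet{Renyi1955} and
\citet{Myerson1986}. Another, suggested by \citet{KW1982}, is to hand the DM a
list of priors and let her update the first one that her information does not
refute. \citet{DKT2022} (henceforth, DKT) call such a list an \textbf{Ordered
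Surprises} (OS) representation. Their main theorem says that, on a finite
state space, the two responses yield the same updating rules.

We give a simpler proof of this equivalence (Theorem~\ref{main}). Checking that
a list satisfies the chain rule is routine. The substance of the theorem is to
find a list for a given CPS $P$. The usual proof uncovers it layer by layer,
conditioning at each stage on the states that are still null. Our list can be
written down at once:
\begin{quote}
\emph{Take all the beliefs $P(\cdot|D)$, with larger events $D$ first.}
\end{quote}
It works because adding the states of $E$ to the conditioning event cannot make
$E$ less likely:
\[
P(E|D\cup E)\ \ge\ P(E|D).
\]
A largest $D$ with $P(E|D)>0$ must therefore contain $E$. For such a $D$, the
chain rule says exactly that $P(\cdot|E)$ is the Bayesian update of
$P(\cdot|D)$.

To illustrate, take a coin that may land on a face or, with probability zero,
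on one of two edges. The DM learns that it landed on an edge, and reads down
the list. Every event with three or four states includes a face, so the belief
attached to it is refuted. The first belief to survive is the one attached to
the pair of edges, which is the right one. A belief conditional on a single
edge would also survive, and might give the wrong posterior, but it comes too
late to be selected.

Two further results follow from the argument. Deleting the entries that are
never selected leaves beliefs with disjoint supports
(Proposition~\ref{disjoint}). Averaging the entries gives an explicit
full-support prior whose updates approximate the CPS, with an error bound that
does not depend on the CPS (Proposition~\ref{approx}). Neither is needed for
Theorem~\ref{main}, whose entire proof is in Appendix~\ref{pf-main}.

\subsection{Related Literature}

The equivalence itself is not new. We follow the formulation of DKT, whose
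paper was later subsumed by \citet{DKT2023}. In the language of lexicographic
probabilities, it is stated by \citet{BBD1991} and proved by
\citet{Hammond1994} and \citet[Theorem~3.1]{Halpern2010}. Representations on
general spaces are due to \citet{Renyi1956}, \citet{Krauss1968},
\citet{vF1976}, and \citet{Spohn1986}.

The simplest earlier proof that we know is the recursion on null states used by
DKT and by Halpern. The same device underlies the approximation theorem of
\citet{Myerson1986}. We compare it with our proof in Section~\ref{compare}. A
second route, that of \citet{Renyi1956}, ranks events $D$ and $E$ by
conditioning on $D\cup E$, shows that the ranking is transitive, and assembles
one measure for each rank.\footnote{\citet{YB2026} give a recent statement and
application of R\'enyi's theorem.}

The idea of passing to $D\cup E$ comes from this second route. The inequality
displayed above is also known: it is an instance of the monotonicity of
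conditional probability in the order on conditional events of \citet{GN1988}.
Treating a DM's own conditional beliefs as a hierarchy is familiar as well, for
example from \citet{Sin2022}, where their order is derived from the beliefs.
What we have not found in earlier work is the observation that no order has to
be derived, because the size of the conditioning event will do.

\section{Model}

\subsection{Setup}

Let $S$ be a finite, nonempty set of states. Its subsets are called events, and
$\Delta(S)$ is the set of probability distributions on $S$, called beliefs. If
$\mu\in\Delta(S)$ and $\mu(E)>0$, the Bayesian update of $\mu$ on $E$ is given
by $\BU(\mu,E)(A)=\mu(A\cap E)/\mu(E)$.

\begin{defin}
A \textbf{complete updating rule} $P$ assigns a belief
$P(\cdot|E)\in\Delta(S)$ to each nonempty event $E$.\footnote{No belief gives
$\varnothing$ positive probability, so neither a CPS nor an OS representation
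can condition on it. The restriction to nonempty events is implicit in DKT and
explicit in \citet{DKT2023}.} It is \textbf{concentrated} if $P(E|E)=1$ for
each such $E$.
\end{defin}

\subsection{Ordered Surprises}

\begin{defin}
A finite list of beliefs $\langle\mu_0,\dots,\mu_K\rangle$ is an
\textbf{Ordered Surprises} representation of a complete updating rule $P$ if,
for each nonempty event $E$, some entry gives $E$ positive probability, and the
first such entry $\mu_k$ satisfies
\[
P(\cdot|E)=\BU(\mu_k,E).
\]
We say that this entry is \textbf{selected} for $E$.
\end{defin}

As in DKT's definition, the supports of the entries may overlap. The following
example is theirs.

\begin{exm}[Coin Flip]\label{coin}
A coin lands on a face ($h$ or $t$), on an edge ($e$ or $e'$), or on a marked
spot ($l_1$ or $l_2$). Let $\mu_0$ be uniform on the faces, let
$\mu_1(e)=\frac78$ and $\mu_1(e')=\frac18$, and let $\mu_2$ be uniform on the
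spots. For $E=\{e',l_1,l_2\}$, the list $\langle\mu_0,\mu_1,\mu_2\rangle$
selects $\mu_1$, and the DM becomes certain of $e'$.
\end{exm}

\subsection{Conditional Probability System}

\begin{defin}
A \textbf{Conditional Probability System} is a complete, concentrated updating
rule that obeys the chain rule
\begin{equation}\label{chain}
P(G|E)=P(G|F)\,P(F|E)
\qquad\text{whenever } G\subseteq F\subseteq E \text{ and } F\neq\varnothing.
\end{equation}
\end{defin}

Fix any enumeration $D_0,\dots,D_K$ of the nonempty events with
$|D_0|\ge\dots\ge|D_K|$. The \textbf{sorted list} of a complete updating rule
$P$ is
\[
\big\langle P(\cdot|D_0),\dots,P(\cdot|D_K)\big\rangle .
\]

\begin{theo}\label{main}
A complete updating rule on a finite state space is a CPS if and only if it has
an OS representation. In that case, its sorted list is an OS representation.
\end{theo}

The first sentence is Theorem~1 of DKT. To prove the second, we show that the
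entry selected for $E$ is always conditioned on a superset of $E$. An entry
$P(\cdot|D)$ with $E\not\subseteq D$ may give $E$ positive probability, but then
so does the earlier entry $P(\cdot|D\cup E)$.

\begin{exm}
Let $P$ be the rule of Example~\ref{coin}, and let $E=\{e',l_1,l_2\}$. If $D$
contains a face, then $P(E|D)=0$. The largest event without a face is
$D=\{e,e',l_1,l_2\}$, and $P(E|D)=\frac18$. So the sorted list selects
$P(\cdot|D)=\mu_1$. As $E$ varies, the entries selected are those conditioned
on $S$, on $\{e,e',l_1,l_2\}$, and on $\{l_1,l_2\}$. They are $\mu_0$, $\mu_1$,
and $\mu_2$.
\end{exm}

The familiar hierarchy can always be recovered in this way.

\begin{prop}\label{disjoint}
Let $P$ be a CPS on a finite set $S$. Deleting from its sorted list the entries
that are never selected leaves an OS representation whose supports partition
$S$. In particular, at most $|S|$ entries remain.
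\end{prop}

\subsection{Full-Support Approximation}

\citet{Myerson1986} shows that every CPS on a finite set is a limit of Bayesian
updates of full-support priors. Because our order of events does not depend on
$P$, one set of weights produces such priors for every CPS.

\begin{prop}\label{approx}
Let $P$ be a CPS on a finite set $S$, let $\epsilon>0$, and let $\nu_\epsilon$
be the belief proportional to
$\sum_{D\neq\varnothing}\epsilon^{|S\setminus D|}P(\cdot|D)$. Then
$\nu_\epsilon$ has full support and, for all events $A$ and $E\ne\varnothing$,
\[
\big|\BU(\nu_\epsilon,E)(A)-P(A|E)\big|\le |E|\,\epsilon .
\]
\end{prop}

\section{The Recursive Construction}\label{compare}

For comparison, we recall the usual passage from a CPS to a list, stripped to
its essentials. Starting from $S_0=S$, and as long as $S_k\neq\varnothing$, one
defines
\[
\mu_k=P(\cdot|S_k),\qquad S_{k+1}=S_k\setminus\supp(\mu_k).
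\]
One then checks four things.
\begin{itemize}
\item[(i)] Each $\supp(\mu_k)$ is a nonempty subset of $S_k$, so the recursion
terminates.
\item[(ii)] The supports cover $S$, so some $\mu_k$ is selected for each
nonempty $E$.
\item[(iii)] This $E$ misses all earlier supports, so it survives each removal
and lies in $S_k$.
\item[(iv)] The chain rule then gives $P(\cdot|E)=\BU(\mu_k,E)$.
\end{itemize}
An induction on $|S|$ is another way to write this recursion.

Our proof dispenses with the recursive definition, and so with (i). Step (ii)
becomes the assumption $P(E|E)=1$. Step (iii), which refers to all earlier
stages of the construction, becomes one inequality about two events. Only (iv)
is unchanged. The recursive proof is already short, so the gain lies in the
ingredients removed more than in the number of lines. The price is a redundant
list, which the theorem allows and Proposition~\ref{disjoint} prunes.

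\begin{rem}
Since our proof never refers to individual states, it applies more widely. Let
$S$ be any set with an algebra of events, and let beliefs be finitely additive
probabilities. Suppose that the conditioning events form a finite family of
nonempty events that is closed under unions, and restrict the conditioning
events in all definitions to this family. List each member before its proper
subsets. Then Theorem~\ref{main} holds, with the proof in
Appendix~\ref{pf-main} unchanged. The recursion above would have to be
modified, because supports need not exist and $S_k$ need not be a conditioning
event.
\end{rem}

\section{Concluding Remarks}

On a finite state space, a CPS is its own OS representation once its beliefs
are sorted by the size of the conditioning event. The DM's orders of surprise
determine which entries she selects, but they need not be identified in order
to prove that a representation exists.

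\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pf-main}

\noindent($\Leftarrow$) Let $P$ have an OS representation. It is concentrated,
since each $P(\cdot|E)$ is a Bayesian update on $E$. Take
$G\subseteq F\subseteq E$ with $F\ne\varnothing$, and let $\mu$ be selected for
$E$. Multiplied by $\mu(E)>0$, the required identity \eqref{chain} reads
\[
\mu(G)=P(G|F)\,\mu(F).
\]
If $\mu(F)=0$, both sides vanish. Otherwise $\mu$ is also selected for $F$,
since all earlier entries vanish on $E\supseteq F$, and so
$P(G|F)=\mu(G)/\mu(F)$.

\medskip
\noindent($\Rightarrow$) Let $P$ be a CPS and $E\neq\varnothing$. Let $D$ be the
first listed event with $P(E|D)>0$; there is one because $P(E|E)=1$. By
concentration and \eqref{chain},
\begin{equation}\label{key}
1-P(E|D\cup E)=P(D\setminus E\,|\,D\cup E)\le P(D\setminus E\,|\,D)=1-P(E|D),
\end{equation}
where the inequality drops the factor $P(D|D\cup E)\le1$. Thus
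$P(E|D\cup E)>0$. As proper supersets of $D$ are listed before $D$, this forces
$D\cup E=D$. For any event $A$, concentration and \eqref{chain}, applied to
$A\cap E\subseteq E\subseteq D$, now give
\[
P(A|E)=P(A\cap E|E)=\frac{P(A\cap E|D)}{P(E|D)}
=\BU\big(P(\cdot|D),E\big)(A).
\]
Hence the sorted list is an OS representation of $P$. \qed

\subsection{Proof of Proposition~\ref{disjoint}}

Deleting entries that are never selected changes no selection, so the remaining
list represents $P$. Its supports cover $S$, because each state $s$ lies in the
support of the entry selected for $\{s\}$.

For disjointness, let $D$ be the first event with $P(E|D)>0$ for some given
$E$, and let $C$ be the first event with $P(D|C)>0$. By
Appendix~\ref{pf-main}, $E\subseteq D\subseteq C$. Then
$P(E|C)=P(E|D)P(D|C)>0$, so $C$ is not listed before $D$, and therefore $C=D$.
Thus every entry before $P(\cdot|D)$ vanishes on $D$, which contains the
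support of $P(\cdot|D)$. \qed

\subsection{Proof of Proposition~\ref{approx}}

Write $m=\sum_{D\ne\varnothing}\epsilon^{|S\setminus D|}P(\cdot|D)$. The term
$D=\{s\}$ shows that $m(\{s\})>0$ for every $s$. Fix $E\ne\varnothing$ and put
$c=\sum_{U\supseteq E}\epsilon^{|S\setminus U|}P(E|U)>0$. Keeping only the terms
of $m$ with $D\supseteq E$, and using \eqref{chain} and concentration, we get
\[
m(A\cap E)\ge c\,P(A|E).
\]
The computation \eqref{key} is valid for every nonempty $D$, and gives
$P(E|D)\le P(E|D\cup E)$. For $U\supseteq E$, the sets $D$ with $D\cup E=U$ are
the sets $U\setminus T$ with $T\subseteq E$. Hence
\[
m(E)\le\sum_{U\supseteq E}\ \sum_{T\subseteq E}
\epsilon^{|S\setminus U|+|T|}P(E|U)=c\,(1+\epsilon)^{|E|}.
\]
Dividing, and using $(1+\epsilon)^{-|E|}\ge1-|E|\epsilon$, we obtain
\[
\BU(\nu_\epsilon,E)(A)\ge(1+\epsilon)^{-|E|}P(A|E)\ge P(A|E)-|E|\epsilon .
\]
The same bound for $S\setminus A$ gives
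$\BU(\nu_\epsilon,E)(A)\le P(A|E)+|E|\epsilon$. \qed

\end{document}
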